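# Lower bounds for wavelet thresholding of locally fitted time series models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahlhaus and Neumann (2001) estimate the parameter curves of a nonstationary time series in two steps: they fit a model on short intervals and threshold the resulting wavelet coefficients. We show that the risk bound stated for this estimator is false. For a correctly specified stationary Gaussian AR(1) process and suitable wavelets of arbitrary regularity, the mean integrated squared error is at least $cT^{-2/3}$ for every cut-off they admit. For every admissible wavelet basis, the bound fails at sufficiently fine cut-offs in a misspecified model. We then determine how far local bias correction can go. Let the curve be piecewise $m$-smooth ($m\ge1$), and let the model be autoregressive and $\nu\ge3$ times continuously differentiable in a scalar parameter. Let each local estimate use the autocovariances of $d$ blocks of equal length, where $d=\infty$ allows arbitrary local estimates. In the worst case over such models, the best rate of a two-step estimator is $T^{-2s/(2s+1)+o(1)}$ with $s=\min\{m,d,(\nu-1)/2\}$.

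*MSC:* primary 62M10; secondary 62G05

*Keywords:* Bias correction; Jackknife; Locally stationary processes; Lower bounds; Preperiodogram; Wavelet estimators

## 1. Introduction

A parameter curve $\theta_0$ of a time series model is a nonlinear function of the local spectrum. Wavelet thresholding therefore needs a first step which turns the data $X_1,\dots,X_T$ into empirical coefficients. Dahlhaus and Neumann (2001), henceforth DN, minimize a Whittle distance on the support of each scaling function at a cut-off level $j^*$. The number of observations in such a fit is of order $n=T2^{-j^*}$, and they require

$$cT^{\delta}\le n\le CT^{1/3}\qquad\text{for some }\delta>0. \tag{1.1}$$

For a scalar curve of Hölder smoothness $m\ge1$, their Theorem 4.1 states that

$$\mathbb E\|\hat\theta-\theta_0\|^2=O\big((\log T/T)^{2m/(2m+1)}\big), \tag{1.2}$$

where $\|\cdot\|$ is the norm of $L_2[0,1]$. The model may be misspecified.

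Short intervals are used so that features such as jumps survive the first step. However, each local fit has a small-sample bias, and the second step does not remove it. This has two consequences.

First, (1.2) is false. For a stationary Gaussian AR(1) process we show that $\int\hat\theta$ has bias $-(2\theta_0\kappa+o(1))/n$, where $\kappa$ depends only on the wavelet basis. We construct bases of every regularity with $\kappa>1/2$. For these, (1.2) fails for all $m>1$ and all cut-offs in (1.1). A second example applies to every admissible basis when $n\asymp T^\delta$ with $\delta<2m/(6m+3)$.

Second, for curves with jumps, better local estimates help only up to a point. In the worst case over autoregressive models, a two-step estimator can exploit exactly

$$s=\min\{m,\ d,\ (\nu-1)/2\}$$

derivatives of the curve, up to factors $T^{o(1)}$ in the risk. Here $\nu\ge3$ is the smoothness of the model, and $d$ is the number of equally long blocks whose autocovariances enter a local estimate. With the four derivatives assumed in DN, no local correction can guarantee a rate exponent above $3/4$. These are lower bounds for two-step estimators in the sense of Definition 2.1, not for all estimators.

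The accumulation of local biases goes back to Neyman and Scott (1948). For integrated parameters of nonstationary processes it is treated by Jacod and Rosenbaum (2013) and Mies (2023), and for averaged empirical risk minimizers by Shamir et al. (2014). The closest work on wavelets is Brown et al. (2010), who bin the data and choose a transformation with small bias before thresholding. Jiao and Han (2020) relate the bias of the jackknife and the bootstrap to the smoothness of the estimated function in the binomial model. Dhaene and Weidner (2023) study iterated corrections for panel data. These papers analyze particular procedures. Theorems 4.1 and 4.2 below hold for all corrections of the stated form, and a jackknife attains their exponents.

Section 2 introduces the estimators. Section 3 gives the bias of the estimator of DN, and Section 4 treats general local corrections. Appendix A studies the constant $\kappa$, and Appendix B contains the remaining proofs.

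## 2. Local fitting and two-step estimators

### 2.1. Models and wavelets

Let $\Theta$ be a compact interval and $\nu\ge3$ an integer. By a *$C^\nu$ model* we mean a family of autoregressive spectral densities

$$\frac1{2\pi f_\theta(\lambda)}=\sum_{h=0}^qB_h(\theta)\cos(h\lambda)>0,\qquad B_h\in C^\nu(\Theta).$$

Put $A(\theta)=(2\pi)^{-1}\int_{-\pi}^\pi\log(2\pi f_\theta)\,d\lambda$. Up to constants, the Whittle distance from a spectrum with autocovariances $\mathbf c=(c_0,\dots,c_q)$ is

$$Q_{\mathbf c}(\theta)=A(\theta)+\sum_{h=0}^qB_h(\theta)c_h .$$

We call $\mathbf c$ *regular* if $Q_{\mathbf c}''>0$ on $\Theta$ and the minimizer $\Psi(\mathbf c)$ is an interior point. The regular vectors form an open set, on which $\Psi$ is $C^{\nu-1}$ by the implicit function theorem. The target is $\theta_0(u)=\Psi(\mathbf c(u))$, where $\mathbf c(u)$ contains the local autocovariances.

We use two assumptions of DN under their original labels.

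- (A2) The moments of each order are uniformly bounded, and the process is $\alpha$-mixing with exponentially decaying coefficients, uniformly in $T$.
- (A5) The orthonormal scaling function $\phi$ and the wavelet $\psi$ are compactly supported and $C^r$ with $r>m$. Moreover $\int\phi=1$, and $\psi$ is orthogonal to polynomials of degree at most $r$.

Gaussian white noise and centered stationary Gaussian AR(1) processes satisfy their assumptions (A1)–(A3). They also satisfy their (A4) if the model is $C^4$ and $\mathbf c$ is regular.

We assume (A5) throughout. Let $\Delta=[0,N+1]$ be the smallest interval supporting $\phi$. Let $V_j$ be spanned by the restrictions to $[0,1]$ of the functions $\phi(2^j\cdot-k)$, and let $\{\phi_{j,k}\}_k$ be its orthonormal basis from Meyer (1991). Since $\sum_k\phi(x-k)=1$, every $V_j$ contains the constants. We fix a coarse level $l$ and a nonrandom level $j^*\ge l$ with $n=T2^{-j^*}\ge1$.

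**Definition 2.1.** Let $\tilde\alpha_k$ be statistics. A *two-step estimator* is a random element $\hat\theta$ of $V_{j^*}$ with the same projection on $V_l$ as $\sum_k\tilde\alpha_k\phi_{j^*,k}$.

(i) It is *local* if $|\tilde\alpha_k|\le T$ and each $\tilde\alpha_k$ depends on a fixed set of at most $C_0n$ observations, where $C_0$ does not depend on $T$.

(ii) A local estimator has *degree $d$* if each $\tilde\alpha_k$ is a function of $\hat{\mathbf c}(I_{k,1}),\dots,\hat{\mathbf c}(I_{k,d})$. Here $I_{k,1},\dots,I_{k,d}$ are disjoint blocks of length $\bar n=\lceil n\rceil$, and

$$\hat{\mathbf c}(I)=\Big(|I|^{-1}\sum_{t\in I}X_tX_{t+h}\Big)_{0\le h\le q}.$$

By convention, every local estimator has degree $\infty$.

The detail coefficients of $\hat\theta$ may depend on all the data in any way, so every thresholding rule is covered. Since $1\in V_l$,

$$\int\hat\theta=\sum_k\tilde\alpha_k\int\phi_{j^*,k}. \tag{2.1}$$

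We write $\operatorname{bias}(\hat\theta)=\mathbb E\int(\hat\theta-\theta_0)$. By Jensen's inequality,

$$\mathbb E\|\hat\theta-\theta_0\|^2\ge\operatorname{bias}(\hat\theta)^2. \tag{2.2}$$

### 2.2. The minimum distance estimator

The Fourier coefficients of the preperiodogram are

$$Y_h(u)=X_{[uT+(1-h)/2]}\,X_{[uT+(1+h)/2]},$$

with the value zero if an index is outside the sample. DN use the version $\tilde Y_h$ in which a kernel estimate $\tilde\mu_t$ of the mean is subtracted from $X_t$. This estimate puts weights of size $O((Tb)^{-1})$ on $O(Tb)$ observations, and the bandwidth satisfies $Tb\ge cT^{1/2}$.

Let $\mathcal V$ be spanned by the restrictions to $\Delta$ of $\phi(\cdot-i)$, $|i|\le N$. It has an orthonormal basis $\Phi=(\phi^{[-N]},\dots,\phi^{[N]})'$ with $\phi^{[0]}=\phi$. On the supporting interval of each interior $\phi_{j^*,k}$, DN minimize

$$\int Q_{\tilde Y(u)}(g(u))\,du \tag{2.3}$$

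over the $\Theta$-valued functions $g$ in the rescaled copy of $\mathcal V$. They set $\tilde\alpha_k=\int g\,\phi_{j^*,k}$. The $2N$ boundary coefficients come from the first and the last fit.

We denote any two-step estimator with these coefficients by $\hat\theta_{\rm DN}$. If $Y$ is used in place of $\tilde Y$, the estimator is local.

## 3. The bias of the minimum distance estimator

Define

$$K(x)=\Phi(x)'\Phi(x),\qquad \kappa=\int_\Delta\phi(x)K(x)\,dx .$$

**Theorem 3.1.** *Let $f_\theta(\lambda)=(2\pi)^{-1}|1-\theta e^{\mathrm i\lambda}|^{-2}$ and $\Theta=[-3/4,3/4]$. Let $X_t=\theta_0X_{t-1}+\varepsilon_t$ be stationary, with independent standard normal $\varepsilon_t$ and $|\theta_0|<3/4$. If $T^\delta\le n\le T^{1/2-\delta}$ for some $\delta>0$, then*

$$\operatorname{bias}(\hat\theta_{\rm DN})=-\frac{2\theta_0\kappa+o(1)}{n}.$$

The factor $-2\theta_0/n$ is the classical bias of a serial correlation (Marriott and Pope, 1954). Since $\phi$ changes sign, it is not obvious that $\kappa\neq0$.

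**Proposition 3.1.** (i) *Let $S(x)=\sum_{i\ge0}\phi(x-i)$. Then $\kappa>0$ whenever*

$$-x/N\le S(x)\le2-x/N\qquad\text{for }0\le x\le N. \tag{3.1}$$

(ii) *For every $r$ there is a basis satisfying* (A5) *with $\kappa>1/2$.*

The function $S$ runs from $S(0)=0$ to $S(N)=1$, and (3.1) only limits its Gibbs oscillations. We have not proved (3.1) for Daubechies' own scaling functions. The bases in (ii) are arbitrarily small perturbations of these.

Theorem 3.1, Proposition 3.1 and (2.2) give the first counterexample.

**Corollary 3.1.** *Consider the model and process of Theorem 3.1 with $\theta_0\equiv1/2$, and any basis with $\kappa\ne0$. For every cut-off satisfying* (1.1) *and every thresholding rule,*

$$\liminf_{T\to\infty}T^{2/3}\,\mathbb E\|\hat\theta_{\rm DN}-\theta_0\|^2>0 .$$

*In particular, for each $m>1$ there is an example satisfying* (A1)–(A5) *in which* (1.2) *fails.*

**Remark 1.** The gap in DN is at their (B.21). There the remainder of a coefficient at level $j$ is bounded by a multiple of $2^{j^*-j/2}T^{-1}\log T$ and then neglected. At coarse levels this bound is of order $(\log T)/n$, which exceeds the noise level $T^{-1/2}$ throughout (1.1). By Theorem 3.1 the remainder is really present, and their (B.23) fails.

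## 4. Limits to local bias correction

### 4.1. Two lower bounds

The first obstruction comes from the finite smoothness of the model. It applies to every basis and every local estimator.

**Theorem 4.1.** *For each $\nu\ge3$ there is a $C^\nu$ model with the following properties. Let the $X_t$ be independent $\mathcal N(0,e^\vartheta)$ with $|\vartheta|\le1/2$. Then their autocovariance vector is regular. Moreover, put*

$$n_*=\max\{n,\log^2T\},\qquad \rho_T=n_*^{1-\nu}(\log T)^{-\nu-4}.$$

*For every sequence of local two-step estimators,*

(i) *$\sup_\vartheta\operatorname{bias}(\hat\theta)^2>\rho_T$ for all large $T$;*

(ii) *there is a fixed $\vartheta$ with $\operatorname{bias}(\hat\theta)^2>\rho_T$ for infinitely many $T$.*

This yields a counterexample which needs no information about $\kappa$.

**Corollary 4.1.** *Let $m\ge1$ and take any basis satisfying* (A5). *Suppose that $b\ge T^{-1/3}$ and $n\asymp T^\delta$ with $0<\delta<2m/(6m+3)$. Then there are a $C^4$ model and a fixed Gaussian white noise, satisfying* (A1)–(A4), *for which $\hat\theta_{\rm DN}$ violates* (1.2).

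The second obstruction comes from the unknown higher cumulants of the process. It is present in analytic models.

**Theorem 4.2.** *Let $f_\theta=e^\theta/(2\pi)$, $\Theta=[-1,1]$, $q=0$ and $d<\infty$. There is a family of centered i.i.d. processes, with variances in $(1,2)$ and satisfying* (A2) *uniformly, over which every two-step estimator of degree $d$ has*

$$\sup|\operatorname{bias}(\hat\theta)|\ge c\,n^{-d}.$$

*The constant $c>0$ depends only on $d$.*

Halmos (1946) showed that a functional of degree $d+1$ cannot be estimated without bias from $d$ observations. Theorem 4.2 is a quantitative analogue in which each observation is a block mean.

### 4.2. The optimal exponent for piecewise smooth curves

We now admit jumps, which motivate the method of DN but are excluded by their (A1). Fix a model, a compact set $\mathcal C$ of regular vectors, a constant $L$ and the constants in (A2). For $m\ge1$, let $\mathcal P_m$ consist of the centered processes satisfying (A2) for which $[0,1]$ can be split into at most $L$ intervals as follows.

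- (P1) For each $u$ there is a centered strictly stationary process $X_t(u)$ satisfying (A2), with autocovariance vector $\mathbf c(u)\in\mathcal C$.
- (P2) If $u$ and $t/T$ lie in the same interval, then $(\mathbb E|X_t-X_t(u)|^2)^{1/2}\le L|t/T-u|+\eta_t$, where $\sum_t\eta_t^2\le L$.
- (P3) On each interval, $\theta_0=\Psi\circ\mathbf c$ has Hölder norm of order $m$ at most $L$.

For the upper bound we use the generalized jackknife (Quenouille, 1956; Schucany et al., 1971). Extend $\Psi$ from a neighborhood of $\mathcal C$ to a compactly supported $C^{\nu-1}$ function. Let $v_1,\dots,v_d$ solve the Vandermonde system

$$\sum_{i=1}^dv_i=1,\qquad\sum_{i=1}^dv_i\,i^{-p}=0\quad(1\le p<d). \tag{4.1}$$

For each $k$ choose adjacent blocks $I_{k,1},\dots,I_{k,d}\subset\{1,\dots,T-q\}$ of length $\bar n$, within distance $O(n)$ of $T\cdot\operatorname{supp}\phi_{j^*,k}$. Set

$$\tilde\theta_k=\sum_{i=1}^dv_i\,\Psi\big(\hat{\mathbf c}(I_{k,1}\cup\dots\cup I_{k,i})\big),\qquad\tilde\alpha_k=\tilde\theta_k\int\phi_{j^*,k}.$$

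Let $\hat\theta_J$ result from soft thresholding of the detail coefficients at $\lambda_T=T^{(\epsilon-1)/2}$, where $0<\epsilon<1$. This estimator has degree $d$ and does not use $m$.

**Theorem 4.3.** *For every $C^\nu$ model, every $d<\infty$ and $n=O(T^{1/2})$,*

$$\sup_{\mathcal P_m}\mathbb E\|\hat\theta_J-\theta_0\|^2=O\big(T^{\epsilon-2m/(2m+1)}+n^{-2d}+n^{1-\nu}+n/T\big).$$

*The term $n/T$ can be dropped for processes with a single interval.*

Without jumps, the usual exponent is thus recovered with $d=1$ and $n\asymp T^{1/2}$. If $\nu\ge4$, it is also recovered with $d=2$ and $n\asymp T^{1/3}$. With jumps, none of the four terms can be avoided in general.

**Theorem 4.4.** *Let $m\ge1$, $\nu\ge3$, $d\in\{1,2,\dots,\infty\}$ and $s=\min\{m,d,(\nu-1)/2\}$.*

(i) *For every $C^\nu$ model, every class $\mathcal P_m$ and every $\epsilon>0$, some two-step estimator of degree $d$ satisfies*

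$$\sup_{\mathcal P_m}\mathbb E\|\hat\theta-\theta_0\|^2=O(T^{-2s/(2s+1)+\epsilon}).$$

(ii) *There are a $C^\nu$ model and a class $\mathcal P_m$ such that every sequence of two-step estimators of degree $d$, with any cut-offs, satisfies*

$$\sup_{\mathcal P_m}\mathbb E\|\hat\theta-\theta_0\|^2\ge T^{-2s/(2s+1)-o(1)}.$$

**Remark 2.** When $s<m$, the proof of (ii) uses only processes which are i.i.d. on each half of the sample. For these, a plug-in estimate on each half has risk $O(T^{-1})$. The loss is therefore caused by the two-step construction.

## Appendix A. Positivity of the constant $\kappa$

**Lemma A.1.** *There are functions $e_\pm\ge0$ on $[0,N]$ such that*

$$\kappa=1+\int_0^NSe_-+\int_0^N(1-S)e_+ \tag{A.1}$$

*and, with $N_+=\sum_{i=1}^N\int_i^\infty\phi^2$,*

$$\int_0^N\lceil x\rceil e_-(x)\,dx=N-N_+,\qquad\int_0^N\lceil N-x\rceil e_+(x)\,dx=N_+. \tag{A.2}$$

**Proof.** The functions $\phi(\cdot+i)1_{[0,\infty)}$, $1\le i\le N$, are linearly independent, because their supports have different right endpoints. Let $K_-$ be the sum of squares of an orthonormal basis of their span. Put

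$$P(x)=\sum_{i\in\mathbb Z}\phi(x-i)^2,\qquad E_-(x)=K_-(x)-\sum_{i=1}^N\phi(x+i)^2\quad(x\ge0).$$

This span is orthogonal to $\phi(\cdot-i)$ for all $i\ge0$. Hence, for $x\ge0$,

$$P(x)+E_-(x)=\sup\Big\{g(x)^2:\ g\in\operatorname{span}\{\phi(\cdot-i)\}_{i\in\mathbb Z},\ \int_0^\infty g^2\le1\Big\}.$$

If $g$ is admissible in this supremum, so is $g(\cdot+1)$. Since $P$ is periodic,

$$e_-(x):=E_-(x)-E_-(x+1)\ge0 .$$

Moreover, $E_-$ vanishes on $[N,\infty)$ and has integral $N-N_+$. Writing $E_-(x)=\sum_{i\ge0}e_-(x+i)$ gives the first identity in (A.2).

In the same way, the functions $\phi(\cdot-i)1_{(-\infty,N+1]}$, $1\le i\le N$, give a function $E_+$ on $(-\infty,N+1]$. It vanishes on $(-\infty,1]$, has integral $N_+$, and satisfies $e_+(x):=E_+(x+1)-E_+(x)\ge0$. This gives the second identity.

On $\Delta$ the translates with $i<0$, $i=0$ and $i>0$ span mutually orthogonal spaces, so $K=P+E_-+E_+$. Periodicity and $\sum_i\phi(x+i)=1$ give $\int\phi P=\int_0^1P=1$. Finally, $\phi(x)=S(x)-S(x-1)$, where $S=0$ on $(-\infty,0]$ and $S=1$ on $[N,\infty)$. A change of variables yields $\int\phi E_-=\int Se_-$ and $\int\phi E_+=\int(1-S)e_+$. □

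**Proof of Proposition 3.1.** (i) By (3.1), (A.1) and (A.2),

$$\kappa\ge1-\frac1N\int_0^N\{xe_-(x)+(N-x)e_+(x)\}\,dx>0,$$

since $y<\lceil y\rceil$ for almost all $y$.

(ii) *Step 1: lengthening the support.* Consider real Laurent polynomials $H(z)=((1+z)/2)^MU(z)$ with $M>r+1$, $H(1)=1$ and $|H(z)|^2+|H(-z)|^2=1$ on $|z|=1$. Suppose that $H$ has no zero on the closed right half circle and that, for some $p$,

$$\sup_{|z|=1}|U(z)U(z^2)\cdots U(z^{2^{p-1}})|<2^{p(M-r-1)}.$$

Then $H$ generates a basis satisfying (A5), and $|\hat\phi(\xi)|\le C(1+|\xi|)^{-r-1-c}$. Daubechies' filters have these properties for large $M$ (Daubechies, 1992, Chapters 6 and 7).

Both extra conditions persist under small changes of $U$ of bounded degree, and the decay estimate is uniform under such changes. By dominated convergence, $\phi$ then varies continuously in $C^r$. The smallest interval supporting $\phi$ is $[p_0,p_1]$, where $p_0$ and $p_1$ are the extreme exponents in $H$. Their sum is odd.

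For an integer $t\ge1$ and small $\tau>0$ set

$$H_\tau(z)=R_\tau(z^2)H(z)+\tau z^{2t}(1-z^2)^MG(z),\qquad G(z)=z^{p_0+p_1}H(-1/z).$$

Here $R_\tau$ is the Fejér–Riesz factor of $1-\tau^2|1-z|^{2M}$ which has no zeros in the unit disc and satisfies $R_\tau(1)=1$. It is a real polynomial of degree $M$ and tends to $1$ as $\tau\to0$.

The vectors $(H(z),H(-z))$ and $(G(z),G(-z))$ are orthonormal. Hence $H_\tau$ is a filter of the same kind, and it tends to $H$. Its extreme exponents are $p_0$ and $p_1+2t+2M$.

Thus an arbitrarily small perturbation of $\phi$ can lengthen its support on the right by any even number greater than $2M$, leaving the left endpoint fixed. By reflection, the same can be done on the left.

*Step 2: placing the bulk of $\phi$.* Start from a Daubechies function $\phi_0$ on $[0,w]$. For a large odd $\ell$, extend it to $\phi_1$ on $[0,\ell]$ with $\|\phi_1-\phi_0\|_\infty\le\ell^{-3}$. By (A.2), the function $e_-$ of $\phi_1$ has mass at most $\ell^{1/3}$ beyond $\ell^{2/3}$. Hence there is an even $a\in[\ell^{2/3},2\ell^{2/3}]$ with

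$$\int_a^{a+w}e_-=O(\ell^{-1/3}). \tag{A.3}$$

Extend $\phi_1$ on the left by $a$ and shift, obtaining $\phi$ on $[0,a+\ell]$. Now $N=a+\ell-1$. As the second perturbation tends to zero, the functions $\phi(\cdot+i)1_{[0,\infty)}$, $1\le i\le N$, converge uniformly to a linearly independent system. This system consists of $a$ complete translates of $\phi_1$ and its $\ell-1$ truncated translates. The complete translates contribute nothing to $E_-$. So the function $E_-$ of $\phi$ converges uniformly to that of $\phi_1$.

We may therefore assume that (A.3) holds for $\phi$ and that $\|\phi-\phi_0(\cdot-a)\|_\infty\le2\ell^{-3}$. Then $N_+\le\int x\phi^2=O(\ell^{2/3})$, and (A.2) gives $\int_a^{a+w}e_+=O(\ell^{-1/3})$.

On $[a,a+w]$ the function $S$ is bounded uniformly in $\ell$. Elsewhere it is within $O(\ell^{-2})$ of $\{0,1\}$, while $\int(e_-+e_+)\le N=O(\ell)$. By (A.1), $\kappa\ge1-O(\ell^{-1/3})$. □

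## Appendix B. Proofs of the main results

As in DN, $Z=\tilde O(x_T)$ means that for each $p$ there is a $C$ with $P(|Z|>Cx_T)\le CT^{-p}$. A centered Gaussian quadratic form with standard deviation $\sigma$ is $\tilde O(\sigma\log T)$.

Rescale the interval in (2.3) to $\Delta$ and write $g=\theta_0+\Phi'\zeta$. Let $\tilde\zeta$ be the minimizer, and let $\hat\zeta$ be the minimizer when $Y$ replaces $\tilde Y$. A bounded number of fits touch the ends of the sample. These fits and the boundary coefficients contribute $O(n/T)$ to (2.1), and we leave them aside.

**Lemma B.1.** *Let $X$ be a centered stationary Gaussian process with absolutely summable autocovariances and regular $\mathbf c$. If $T^\delta\le n\le Tb$, then, uniformly in $k$,*

$$|\hat\zeta|=\tilde O(n^{-1/2}\log T),\qquad|\tilde\zeta-\hat\zeta|=\tilde O((nTb)^{-1/2}\log^2T).$$

*Consequently, the mean correction changes $\operatorname{bias}(\hat\theta_{\rm DN})$ by $O((nTb)^{-1/2}\log^2T+n/T)$.*

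**Proof.** Denote the two contrasts by $D(\zeta)$ and $\tilde D(\zeta)$. Their domain is compact and convex, with $0$ in its interior. Regularity gives $\mathbb E\nabla D(0)=0$ and $\mathbb E\nabla^2D\succeq cI$.

For fixed $\zeta$, the entries of $\nabla D$ and $\nabla^2D$ are constants plus Gaussian quadratic forms of variance $O(1/n)$. The Hessian has Lipschitz constant $\tilde O(\log T)$. A union bound on a grid of mesh $1/T$ gives $\nabla^2D\succeq cI/2$ everywhere, outside an event of probability $O(T^{-p})$. Since $\nabla D(0)=\tilde O(n^{-1/2}\log T)$, the first claim follows. In particular, $\hat\zeta$ is interior outside such an event.

Next,

$$\sup_{h\le q,\,u}|\tilde Y_h(u)-Y_h(u)|=\tilde O((Tb)^{-1/2}\log T),$$

and the same bound holds uniformly for $\nabla^2(\tilde D-D)$.

The entries of $\nabla(\tilde D-D)(0)$ consist of terms quadratic in $\tilde\mu$, which are $\tilde O((Tb)^{-1}\log T)$, and of cross terms between $X$ and $\tilde\mu$. A cross term is a quadratic form in $X$ with $O(nTb)$ nonzero entries of size $O((nTb)^{-1})$, lying in $O(n)$ rows. Its mean is $O((Tb)^{-1})$ and its variance is $O((nTb)^{-1})$.

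Together these bounds give $\nabla\tilde D(\hat\zeta)=\tilde O((nTb)^{-1/2}\log^2T)$, and strong convexity of $\tilde D$ proves the second claim. The last claim follows from (2.1), because the minimizers are bounded. □

**Proof of Theorem 3.1.** By Lemma B.1 the mean correction contributes $o(1/n)$. Since also $n/T=o(1/n)$, it suffices by (2.1) to show that the central entry $\hat\zeta_0$ satisfies $n\mathbb E\hat\zeta_0\to-2\theta_0\kappa$ uniformly in $k$.

Here $Q_Y(\theta)=(1+\theta^2)Y_0-2\theta Y_1$ and $c_0=(1-\theta_0^2)^{-1}$. Put

$$Z=Y_1-\theta_0Y_0,\qquad z=\int_\Delta\Phi Z,\qquad\Gamma=\int_\Delta\Phi\Phi'(Y_0-c_0).$$

Both $z$ and $\Gamma$ are centered and $\tilde O(n^{-1/2}\log T)$. An interior minimizer solves $(c_0I+\Gamma)\hat\zeta=z$. Therefore

$$\hat\zeta=c_0^{-1}z-c_0^{-2}\Gamma z+\tilde O(n^{-3/2}\log^3T).$$

The exceptional event is negligible in expectation by the Cauchy–Schwarz inequality. Hence

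$$\mathbb E\hat\zeta_0=-c_0^{-2}\iint_{\Delta^2}\phi(x)\,\Phi(x)'\Phi(y)\operatorname{cov}(Y_0(x),Z(y))\,dx\,dy+o(1/n). \tag{B.1}$$

The covariance is bounded by $Ce^{-cn|x-y|}$. Extend $Y_0$ and $Y_1$ to the real line using the stationary process. Each product $X_t^2$ or $X_tX_{t+1}$ occupies an interval of length $1/n$. So, for every $x$,

$$n\int_{\mathbb R}\operatorname{cov}(Y_0(x),Z(y))\,dy=\sum_t\operatorname{cov}(X_0^2,X_t\varepsilon_{t+1})=2c_0\sum_{t\ge1}\theta_0^{2t-1}=2c_0^2\theta_0 .$$

Since $\Phi$ is continuous on $\Delta$, $n$ times the double integral in (B.1) tends to $2c_0^2\theta_0\kappa$, uniformly in $k$. □

**Proof of Theorem 4.1.** *Step 1: the model.* For small $\epsilon_0>0$ let

$$W(x)=x+\epsilon_0\sum_{p\ge1}p^{-2}2^{-(\nu-1)p}\cos(2^px).$$

This is a $C^{\nu-1}$ diffeomorphism of $\mathbb R$. On $\Theta=[-1,1]$ define

$$A(\theta)=\log\tfrac54+\int_0^\theta e^{W^{-1}(t)-t}\,dt,\qquad a(\theta)=(e^{A(\theta)-\theta}-1)^{1/2},$$

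$$f_\theta(\lambda)=\frac{e^{A(\theta)}}{2\pi|1-a(\theta)e^{\mathrm i\lambda}|^2}.$$

We have $a=1/2+O(\epsilon_0)$ and $A''=O(\epsilon_0)$. Thus $f_\theta$ is a $C^\nu$ model with $B_0(\theta)=e^{-\theta}$. For $\mathbf c=(e^\vartheta,0)$,

$$Q_{\mathbf c}'(\theta)=e^{-\theta}\big(e^{W^{-1}(\theta)}-e^\vartheta\big),\qquad Q_{\mathbf c}''\ge e^{-3/2}-O(\epsilon_0).$$

So $\mathbf c$ is regular and $\theta_0=W(\vartheta)$.

*Step 2: the expectation has almost no high frequencies.* A similar frequency limit underlies the estimation of nonsmooth functionals in Lepski et al. (1999).

Let $F(\vartheta)=\mathbb E_\vartheta\int\hat\theta$ for $\vartheta\in\mathbb R$. The $\mathcal N(0,e^z)$ density is holomorphic in $z=\vartheta+\mathrm i\tau$. For $|\tau|\le1$ its modulus has integral $(\cos\tau)^{-1/2}\le e^{\tau^2/2}$. By (2.1) and locality, $F$ extends holomorphically to $|\tau|<\pi/2$, with

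$$|F(\vartheta+\mathrm i\tau)|\le CT^2e^{C_0n_*\tau^2/2}\qquad(|\tau|\le1).$$

Fix an open interval $I\subset[-1/2,1/2]$. Let $\gamma$ be the normal density with variance $1/n_*$ centered at its midpoint. For a large constant $C_1$, choose $\xi=2^p$ between $C_1(n_*\log T)^{1/2}$ and twice this number. Put

$$\Lambda g=\int g(x)e^{\mathrm i\xi x}\gamma(x)\,dx .$$

Shift the contour by $\tau=\xi/((C_0+1)n_*)$, which tends to zero. This gives

$$|\Lambda F|\le CT^2\exp\Big(-\frac{\xi^2}{2(C_0+1)n_*}\Big)=O(T^{-\nu}).$$

*Step 3: comparison.* All frequencies of $W$ other than $-\xi$, including the zero frequency of its linear part, are at distance at least $\xi/2$ from $-\xi$. Therefore

$$|\Lambda W|\ge\tfrac12\epsilon_0p^{-2}\xi^{1-\nu}-Ce^{-\xi^2/(8n_*)}.$$

The last term is $O(T^{-\nu})$ for large $C_1$. The part of $\Lambda(F-W)$ outside $I$ is $O(T^2e^{-cn_*})=O(T^{-\nu})$. Since $p=O(\log T)$, we obtain

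$$\sup_I|F-W|^2\ge c\,n_*^{1-\nu}(\log T)^{-\nu-3}>\rho_T$$

for large $T$. This proves (i).

As $I$ was arbitrary, the set of $\vartheta$ for which $|F-W|^2>\rho_T$ at some $T\ge T_0$ is open and dense, for every $T_0$. Baire's theorem gives (ii). □

**Proof of Corollary 4.1.** Apply Theorem 4.1(ii) with $\nu=4$ to the estimator without mean correction. By Lemma B.1, the correction changes its bias by

$$O(n^{-1/2}T^{-1/3}\log^2T+n/T).$$

This is $o(\rho_T^{1/2})$ because $\delta<1/3$. By (2.2), the risk exceeds $cT^{-3\delta}(\log T)^{-8}$ infinitely often. Since $3\delta<2m/(2m+1)$, this contradicts (1.2). □

**Proof of Theorem 4.2.** Let $X_t$ be symmetric, and let $X_t^2$ be compound Poisson with generating function

$$\exp\Big\{\sum_{i=1}^{d+1}\lambda_i(z^i-1)\Big\}=\exp\Big\{\sum_{i=1}^{d+1}\gamma_i(z-1)^i\Big\},$$

where $\lambda_i>0$ and $1<\sum_ii\lambda_i<2$. The vector $\gamma$ ranges over an open set $\mathcal O\subset\mathbb R^{d+1}$. We have $\gamma_1=\mathbb EX_t^2$, so $\theta_0=\log\gamma_1$.

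The sums of $X_t^2$ over $d$ disjoint blocks of length $\bar n$ have joint generating function

$$\exp\Big\{\bar n\sum_i\gamma_ip_i\Big\},\qquad p_i=\sum_{j=1}^d(z_j-1)^i .$$

The elementary symmetric polynomial of degree $d+1$ in $d$ variables vanishes. In terms of power sums this reads

$$\sum_\sigma\operatorname{sgn}(\sigma)\prod_{\omega\in\sigma}p_{|\omega|}=0,$$

where $\sigma$ runs over the permutations of $d+1$ elements and $\omega$ over the cycles of $\sigma$. Differentiation in $\gamma_i$ multiplies the generating function by $\bar np_i$. So, with $\#\sigma$ the number of cycles, the generating function is annihilated by

$$\mathcal D=\sum_\sigma\operatorname{sgn}(\sigma)\,\bar n^{\,d+1-\#\sigma}\prod_{\omega\in\sigma}\frac{\partial}{\partial\gamma_{|\omega|}}.$$

The same is then true of each joint probability of the block sums. By (2.1) and dominated convergence, $F(\gamma)=\mathbb E_\gamma\int\hat\theta$ satisfies $\mathcal DF=0$ in the sense of distributions.

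Only the identity permutation contributes to $\mathcal D\log\gamma_1$, which equals $(-1)^dd!\,\gamma_1^{-d-1}$. Fix a nonzero test function $\chi\ge0$ on $\mathcal O$. The coefficients of $\mathcal D$, and of its adjoint $\mathcal D^*$, are $O(\bar n^d)$. Hence

$$0<d!\int\chi\,\gamma_1^{-d-1}=\Big|\int(\log\gamma_1-F)\,\mathcal D^*\chi\Big|\le C\bar n^d\sup_{\mathcal O}|F-\log\gamma_1|.\qquad\square$$

**Proof of Theorem 4.3.** For a sequence $(\xi_t)$ satisfying (A2), the joint cumulants of each fixed order decay exponentially in the diameter of the index set (Saulis and Statulevičius, 1991, Chapter 4). If the sequence is centered, the moment–cumulant formula then gives

$$\mathbb E\Big|\sum_tw_t\xi_t\Big|^p\le C_p\Big(\sum_tw_t^2\Big)^{p/2}\qquad(p\ge2). \tag{B.2}$$

The products $X_tX_{t+h}$, $h\le q$, inherit (A2).

*Step 1: bias.* Consider first $X_t(u)$ and a block $I$. By stationarity, each joint cumulant of the entries of $|I|\hat{\mathbf c}(I)$ is an affine function of $|I|$, up to an exponentially small error. Up to such errors, each central moment of $\hat{\mathbf c}(I)$ is therefore a polynomial in $1/|I|$ without constant term.

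Expand $\Psi$ at $\mathbf c(u)$ to degree $\nu-2$ and bound the remainder by (B.2). This gives

$$\mathbb E\Psi(\hat{\mathbf c}(I))=\theta_0(u)+\sum_{p=1}^{\nu}a_p(u)|I|^{-p}+O(|I|^{-(\nu-1)/2}),$$

with uniformly bounded $a_p$. The weights (4.1) remove the terms with $p<d$.

Now return to $X_t$ and take $u_k\in\operatorname{supp}\phi_{j^*,k}$. For all but $O(1)$ values of $k$, this support and the observations used by $\tilde\theta_k$ belong to one interval of the partition. For these $k$, (P2) and the Lipschitz continuity of $\Psi$ give

$$|\mathbb E\tilde\theta_k-\theta_0(u_k)|\le C\big(n^{-d}+n^{-(\nu-1)/2}+n/T+\bar\eta_k\big).$$

Here $\bar\eta_k$ is the mean of $\eta_t$ over the observations used, and $\sum_k\bar\eta_k^2=O(1/n)$ by Jensen's inequality. For the other $k$ the error is bounded. With $\alpha_k=\int\theta_0\phi_{j^*,k}$, (P3) now yields

$$\sum_k(\mathbb E\tilde\alpha_k-\alpha_k)^2=O(n^{-2d}+n^{1-\nu}+n/T). \tag{B.3}$$

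For a single interval there are no exceptional $k$, and $n/T$ becomes $(n/T)^2+1/T=O(1/T)$.

*Step 2: noise.* By (B.2) and the Lipschitz continuity of $\Psi$, the variables $\sqrt T(\tilde\alpha_k-\mathbb E\tilde\alpha_k)$ have bounded moments of every order. As a sequence in $k$ they satisfy (A2). The wavelet transform is orthogonal, so (B.2) shows that the centered part $z$ of each empirical wavelet coefficient satisfies $\mathbb E|z|^p\le C_pT^{-p/2}$.

*Step 3: thresholding.* Consider an empirical detail coefficient with true value $\beta$, bias $\beta'$ and centered part $z$. Its error after soft thresholding is at most

$$|\beta'|+\min\{|\beta|,2\lambda_T\}+(|z|-\lambda_T)_+ .$$

The squared biases sum to at most (B.3). The last terms and the noise at the coarse level contribute $O(1/T)$ to the risk.

By (P3) and (A5), $|\beta|\le C2^{-j(m+1/2)}$ at level $j$, except for $O(1)$ coefficients at the breaks, which are $O(2^{-j/2})$. Thus

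$$\sum\min\{\beta^2,4\lambda_T^2\}=O\big(\lambda_T^{4m/(2m+1)}+\lambda_T^2\log T\big)=O(T^{\epsilon-2m/(2m+1)}).$$

The levels $j\ge j^*$ contribute $O(n/T)$, or $O((n/T)^2)$ for a single interval. □

**Proof of Theorem 4.4.** (i) Put $s_0=\min\{d,(\nu-1)/2\}$. Apply Theorem 4.3 with $\lceil s_0\rceil$ blocks and $n\asymp T^{1/(2s_0+1)}$.

(ii) In each case we choose $\mathcal P_m$ large enough to contain the processes used.

If $s=m$, take the model of Theorem 4.2 and independent $X_t\sim\mathcal N(0,e^{\theta_0(t/T)})$. The Kullback–Leibler divergence between two such laws is at most $C\sum_t(\theta_0-\theta_1)^2(t/T)$. Assouad's lemma (Tsybakov, 2009, Chapter 2), with bumps of width $T^{-1/(2m+1)}$ and height $cT^{-m/(2m+1)}$, gives the lower bound $cT^{-2m/(2m+1)}$.

If $s<m$, take the model of Theorem 4.2 when $s=d$, and that of Theorem 4.1 otherwise. By these theorems and (2.2), the maximal risk is at least $n^{-2s}(\log T)^{-C}$ for large $T$.

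Consider also Gaussian white noise whose variance jumps by a fixed amount at $u=1/2$, so that $\theta_0$ is a step function. Restricted to $|u-1/2|\le2^{-j^*}$ and rescaled, $V_{j^*}$ is a fixed finite-dimensional space of continuous functions. The step function has positive distance from this space. Hence every element of $V_{j^*}$ has squared distance at least $c2^{-j^*}=cn/T$ from $\theta_0$.

The assertion follows because $\max\{n^{-2s},n/T\}\ge T^{-2s/(2s+1)}$ for every $n$. □
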